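\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\NS}{\operatorname{NS}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\PI}{\ensuremath{(\mathrm{PI}_\alpha)}}
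\newcommand{\SM}{\ensuremath{(\mathrm{S}_{\lambda,\Delta})}}

\title{Sharp Decay Exponents for Low-Degree Learning at High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-degree algorithm learns noise-stable functions whenever functions orthogonal to all polynomials of degree less than $r$ decay quickly under noise. For product distributions the rate of decay is $r$. Chandrasekaran, Gaitonde, Moitra and Vasilyan proved the rate $\Omega(r^\alpha)$ for every distribution on the hypercube whose pinnings have Poincar\'e constant $\alpha$, and the rate $\Omega(r)$ for three special families.

We prove the rate $\Omega(r)$ whenever, in addition to the Poincar\'e condition, the Hessian of the Hamiltonian has bounded operator norm. Arbitrary interactions along a bounded-degree graph may be added. This one hypothesis contains the three earlier families, and it also covers all Ising models of bounded operator norm and high-temperature $p$-spin models. We then show that some such hypothesis is needed: under the Poincar\'e condition alone, the exponent $\alpha$ is optimal for every $\alpha\in(0,1)$. Finally, for Ising models at distance $\alpha$ from the spectral threshold we obtain the rate $\alpha r/(e\log(e/\alpha))$, which is optimal up to the logarithm.
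\end{abstract}

\section{Introduction}

Linial, Mansour and Nisan \cite{LMN} showed that regression on low-degree polynomials learns any class with concentrated Fourier spectrum, and Kalai, Klivans, Mansour and Servedio \cite{KKMS} made the method agnostic. The usual route to concentration rests on one property of product distributions: noise damps the part of a function above degree $r$ at rate $r$. When the coordinates are correlated there is no explicit orthogonal basis from which to read this off.

Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV} found a way to formulate and prove the property without a basis. Let $X\sim\mu$ be a random point of $\{\pm1\}^n$, and let $V$ be an independent random set that contains each coordinate independently with probability $\rho$. The noise stability of $g$ is
\[
\Stab_{\rho,\mu}(g)=\E\big[\E[g(X)\mid X_V]^2\big].
\]
Write $\cP_r$ for the polynomials of degree less than $r$. Norms and orthogonality refer to $L^2(\mu)$.

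\begin{definition}[$(c,\beta)$-decay \cite{CGMV}]
The distribution $\mu$ has $(c,\beta)$-decay if $\Stab_{\rho,\mu}(g)\le\rho^{cr^\beta}\|g\|^2$ for all integers $r\ge1$, all $g\perp\cP_r$ and all $\rho\in(0,1)$.
\end{definition}

The exponent $\beta$ governs the running time. For example, agnostic learning of halfspaces under an Ising model of bounded operator norm with $(c,\beta)$-decay takes time $n^{\widetilde O(\varepsilon^{-2/\beta})}$ \cite{CGMV}. Only $\beta=1$ matches the uniform distribution. The basic high-temperature assumption is the following.

\begin{quote}
\textbf{\PI\ Pinned Poincar\'e.} Here $0<\alpha\le1$. For every $V\subseteq[n]$ and every function $f$, almost surely
$\Var(f\mid X_V)\le\frac1\alpha\sum_{k\notin V}\E[\Var(f\mid X_{-k})\mid X_V]$.
\end{quote}

The main theorem of \cite{CGMV} (Theorem 1.2 there) has two parts. First, \PI\ implies $(c_\alpha,\alpha)$-decay. Second, the exponent improves to $1$ if $\mu$ is also a bounded-degree graphical model, an Ising model of bounded $\ell_1$-width, or a mean-field Ising model, meaning one whose small principal submatrices all have small norm.

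Two of the families in \cite[Table 2]{CGMV} are left with exponent $\alpha$: spectrally bounded Ising models \cite{EKZ}, and smooth Hamiltonians such as the mixed $p$-spin model \cite{AJKPV}. A simple example is a spin glass with random couplings $\pm b/\sqrt d$ on a $d$-regular graph, where $\log n\le d=o(n)$ and $b$ is a small constant. Its interaction matrix has norm $O(b)$ with high probability \cite{BvH}. However, its width is $b\sqrt d$, and every closed neighborhood spans a submatrix of norm at least $b$. It is natural to ask whether these families have exponent $1$, and whether \PI\ alone might be enough. We answer both questions.

For $H:\{\pm1\}^n\to\R$, let $\nabla^2H$ be the Hessian of its multilinear extension. Our structural hypothesis is this.

\begin{quote}
\textbf{\SM\ Smooth interactions.} We have $\mu(x)\propto\mu_0(x)e^{H(x)}$, where $\mu_0$ is Markov with respect to a graph of maximum degree at most $\Delta$, and $\op{\nabla^2H(x)}\le\lambda$ for every $x\in\{\pm1\}^n$.
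\end{quote}

The constant $\lambda$ need not be small, the external fields are arbitrary, and $\mu_0$ may have hard constraints. Bounded-degree models have $\lambda=0$. An Ising model $\mu\propto\exp(\frac12x^\top Ax+h^\top x)$ with zero-diagonal $A$ has $\Delta=0$ and $\lambda=\op A$, and both the width and the mean-field conditions bound $\op A$. Thus \SM\ includes all three cases of \cite{CGMV}.

\begin{theorem}[Linear decay; see Theorem \ref{thm:main}]\label{thm:intro-main}
If $\mu$ satisfies \PI\ and \SM, then it has $(c,1)$-decay, where $c>0$ depends only on $\alpha$, $\lambda$ and $\Delta$.
\end{theorem}

Our second result shows that \SM\ cannot be dropped, and that the first part of the theorem of \cite{CGMV} has exactly the right exponent.

\begin{theorem}[Optimality; see Theorem \ref{thm:lower}]\label{thm:intro-lower}
Let $0<\alpha<1$. For any $c>0$ and $\beta>\alpha$, there is a fully supported distribution that satisfies \PI\ under all external fields but does not have $(c,\beta)$-decay. Moreover, the constant in Theorem \ref{thm:intro-main} is necessarily $O_\alpha(\lambda^{\alpha-1})$ as $\lambda\to\infty$.
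\end{theorem}

The constant $c$ matters too, because $1/c$ appears in the exponent of the running time. With the other parameters fixed, the constants for linear decay in \cite{CGMV} and in Theorem \ref{thm:intro-main} are $\alpha^{\Theta(1/\alpha)}$ as $\alpha\to0$. We remove this exponential loss under the spectral condition of Eldan, Koehler and Zeitouni \cite{EKZ}.

\begin{theorem}[Decay up to the spectral threshold]\label{thm:ising}
Let $0<\alpha<1$. Every Ising model with $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-\alpha$ and arbitrary external fields has $(c,1)$-decay with
\[
c=\frac{\alpha}{e\log(e/\alpha)}.
\]
\end{theorem}

No constant larger than $\alpha$ is possible here, even for $r=1$. Table \ref{tab:rates} summarizes the three results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Class of distributions satisfying \PI & Rate in \cite{CGMV} & This paper\\
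\midrule
Bounded degree, bounded width, or mean-field & $\Omega(r)$ & $\Omega(r)$\\
Ising models with $\op A=O(1)$ & $\Omega(r^\alpha)$ & $\Omega(r)$\\
Hamiltonians with $\op{\nabla^2H}=O(1)$ & $\Omega(r^\alpha)$ & $\Omega(r)$\\
Ising models with $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-\alpha$ & $\Omega(\alpha r^\alpha)$ & $\alpha r/(e\log(e/\alpha))$\\
All distributions (worst case) & $\Omega(r^\alpha)$ & $\Theta(r^\alpha)$\\
\bottomrule
\end{tabular}
\caption{The rate $\gamma$ in the bound $\Stab_{\rho,\mu}(g)\le\rho^\gamma\|g\|^2$ for $g\perp\cP_r$.}
\label{tab:rates}
\end{table}

The reductions of \cite{CGMV} turn these rates into algorithms (Section \ref{sec:apps}). Under any Ising model with bounded operator norm and \PI, halfspaces are agnostically learnable in time $n^{\widetilde O(\varepsilon^{-2})}$, in place of $n^{\widetilde O(\varepsilon^{-2/\alpha})}$. Under any distribution as in Theorem \ref{thm:intro-main}, monotone functions are agnostically learnable in time $n^{\widetilde O(\sqrt n/\varepsilon)}$.

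\section{Technical Overview}

This section describes the ideas informally. The proofs do not depend on it.

\subsection{Why does light masking look like a product?}

Put $\rho=e^{-s}$, and let $\varphi(s)$ be the logarithmic rate of decay of the stability of $g\perp\cP_r$. It is shown in \cite{CGMV} that $\varphi(\infty)\ge r$ and that
\[
(\log\varphi)'\le\frac{K}{(e^s-1)G}.
\]
Here $G$ and $K$ are the diagonal and off-diagonal parts of a quadratic form in the covariance matrix of the masked spins. The Poincar\'e condition gives $K=O(G)$, which leaves a singularity $1/s$ at the origin. We prove that $K=O(\sqrt s\,G)$ for small $s$, so the singularity becomes integrable.

The reason to expect $\sqrt s$ is simple. For a fixed vector $b$ and a matrix $W$ of bounded norm, a random set of density $s$ carries on average an $s$-fraction of the squared mass of $Wb$. The difficulty is that our $b$ is the vector of conditional covariances $\Cov(g,X_j\mid X_V)$. It depends on the masked set, so it might concentrate on those few masked pairs that interact strongly.

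We handle this one output coordinate $k$ at a time. By the law of total covariance, $b$ is an average of the two vectors obtained by also revealing $X_k$, plus an explicit correction. Revealing $k$ gains a factor $e^s-1$, and afterwards the same vector appears for every $k$, so the operator norm can be used. All the corrections are bounded by a single sum of nonnegative terms, which we estimate pair by pair.

\subsection{A distribution with slow decay}

In our example, a spin has odds proportional to $(l+m)^{1-\alpha}$ of being $+1$ when $l$ other spins are $+1$. The feedback is sublinear, and this yields Poincar\'e constant $\alpha$. When $m$ is a constant, the dynamics leaves the all-minus point at rate only $O(n^\alpha)$. Nevertheless that point is exponentially unlikely, so its indicator is almost orthogonal to all polynomials of degree up to a constant multiple of $n$.

\subsection{Running two localizations together}

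Near the spectral threshold, masking is costly because the conditional covariance may have norm $1/\alpha$ for a constant length of time. We therefore also give the observer a Gaussian signal that makes the posterior a product measure. We first mask most of the coordinates, which costs nothing, and then remove the signal and the remaining coordinates at the same rate. The covariance becomes large only when little information is left to lose.

\section{Further Related Work}

\noindent\textbf{Learning and Analysis beyond Products.}
Kanade and Mossel \cite{KM} proposed learning under Markov random fields through the spectrum of the Glauber dynamics. Feng, Yang, Yu and Zhang \cite{FYYZ} obtain low-degree approximations of circuits from local samplers, and Chen, Chen and Zhang \cite{CCZ} prove isoperimetric inequalities under Dobrushin-type conditions. The work closest to ours is \cite{CGMV}. We use its derivative formulas and its change of measure, and the first case of Lemma \ref{lem:diag} is its two-spin Poincar\'e argument.

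\smallskip
\noindent\textbf{Sampling and Localization.}
Coordinate-by-coordinate localization is due to Chen and Eldan \cite{CE}, and the Gaussian signal is Eldan's stochastic localization \cite{Eld} in the form given in \cite{EM}. Anari, Jain, Koehler, Pham and Vuong \cite[Theorem 2]{AJKPV} prove a dimension-free Poincar\'e inequality when $\mu\propto e^H$ and $\op{\nabla^2H}$ is below an absolute constant. That condition is inherited by pinnings, and it holds with high probability for mixed $p$-spin models at high enough temperature, so Theorem \ref{thm:intro-main} applies to these models. Their entropy estimates for random Hamiltonians also exploit the decrease of the Hessian under random pinning.

Monotonicity of Rayleigh quotients along the heat flow is due to Klartag and Putterman \cite{KP}, and the purely Gaussian part of Section \ref{sec:ising} is their computation. Bizeul and Klartag \cite{BK} build on it to obtain sharp polynomial approximation for strongly log-concave measures.

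\smallskip
\noindent\textbf{Birth and Death Chains.}
The example of Section \ref{sec:lower} is a hypercube relative of the Conway--Maxwell--Poisson law, which Polaczyk \cite{Pol} used to separate $p$-log-Sobolev inequalities. We bound its spectral gap by weighted path coupling \cite{Chen,BD}, and we obtain orthogonality by Minsky--Papert symmetrization \cite{MP}.

\section{Useful Definitions}\label{sec:defs}

We write $V+k$ and $V-k$ for adding and deleting an element, and $g_V=\E[g(X)\mid X_V]$. The Dirichlet form is $\cE(f)=\sum_k\E\Var(f\mid X_{-k})=\langle f,\cL f\rangle$, where $\cL=\sum_k(I-P_k)$ and $P_kf=\E[f\mid X_{-k}]$. A distribution is Markov with respect to a graph if each spin is conditionally independent of its non-neighbors given its neighbors.

\paragraph{Single spins.} Let
\[
\theta_k=\E[X_k\mid X_{-k}],\qquad v_k=1-\theta_k^2,\qquad \partial_kf(x)=\tfrac12\big(f(x^{k\to1})-f(x^{k\to-1})\big).
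\]
Given $X_{-k}$, each value of $X_k$ has probability at least $v_k/4$, and $\Var(f\mid X_{-k})=v_k(\partial_kf)^2$. If $f$ is defined only on the support of $\mu$, then $\partial_kf$ is defined wherever $v_k>0$, and we set it to zero elsewhere. Assumption \PI\ reads
\begin{equation}\label{eq:pi}
\Var(f\mid X_V)\le\frac1\alpha\,\E\Big[\sum_{k\notin V}v_k(\partial_kf)^2\,\Big|\,X_V\Big].
\end{equation}

\paragraph{Conditional covariances.} Fix a function $g$, and let
\[
C^V_{jk}=\Cov(X_j,X_k\mid X_V),\qquad b^V_j=\Cov(g,X_j\mid X_V),\qquad a^V_j=b^V_j/C^V_{jj},
\]
with $0/0=0$. Since spins are binary, $g_{V+j}-g_V=a_j^V(X_j-\E[X_j\mid X_V])$. The law of total covariance therefore gives, for $k\notin V$ and every $j$,
\begin{equation}\label{eq:totalcov}
b_j^V=\E[b_j^{V+k}\mid X_V]+C^V_{jk}\,a_k^V.
\end{equation}
We have $\E[v_j\mid X_V]\le C^V_{jj}\le1$ for $j\notin V$. Hence \eqref{eq:pi}, applied to linear functions, gives
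\begin{equation}\label{eq:si}
C^V\preceq\alpha^{-1}\diag(C^V)\preceq\alpha^{-1}I.
\end{equation}

\paragraph{Masking.} Mask each coordinate at an independent $\mathrm{Exp}(1)$ time, independently of $X$. At time $s>0$, let $V$ be the visible set, let $F=[n]\setminus V$, and put $\tau=e^s-1$. We omit the superscript on $a$, $b$ and $C$ when it is this random set $V$. If $k\notin T$, then $\Pr(V=T)=\tau\Pr(V=T+k)$. So for any function $\Psi$,
\begin{equation}\label{eq:com}
\E\sum_{k\in F}\Psi(V,k)=\tau\,\E\sum_{k\in V}\Psi(V-k,k).
\end{equation}
Finally, as in \cite{CGMV}, let $\Lambda(s)=\E[g_V^2]=\Stab_{e^{-s},\mu}(g)$ and
\[
G=\E\sum_{j\in F}a_j^2C_{jj},\qquad K=\E\sum_{j\ne k\in F}a_ja_kC_{jk},\qquad D=\sum_{i\in V}(g_V-g_{V-i}).
\]
Sums over pairs are over ordered pairs. Since $b_j=a_jC_{jj}$, we have $\E|b|^2\le G$.

\section{Stability Decay under Smooth Interactions}

In this section we prove Theorem \ref{thm:intro-main} with an explicit constant. Put
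\[
M=(1+\lambda)(1+\lambda+\sqrt\Delta),\qquad\kappa=10e^{4\lambda}M^2\alpha^{-5/2}.
\]

\begin{theorem}[Decay under smooth interactions]\label{thm:main}
If $\mu$ satisfies \PI\ and \SM, then it has $(c,1)$-decay with $c=e^{-2}(1+\kappa^2)^{-(1/\alpha-1)}$.
\end{theorem}

\subsection{Derivatives of Stability}

We start from the following formulas, which hold for every distribution. We recall the proof because it is short.

\begin{proposition}[{\cite[Section 5.1]{CGMV}}]\label{prop:deriv}
For every $g$ and every $s>0$,
\[
-\Lambda'=\E[g_VD]=G/\tau,\qquad\Lambda''=\E[D^2]-K/\tau^2.
\]
Also $-\Lambda'(0)=\cE(g)$. If $r\ge1$ and $0\ne g\perp\cP_r$, then $\varphi=-\Lambda'/\Lambda$ is positive on $(0,\infty)$ and satisfies
\[
(\log\varphi)'\le\frac K{\tau G},\qquad\lim_{s\to\infty}\varphi(s)\ge r.
\]
\end{proposition}

\begin{proof}
The masking process has generator $\Psi\mapsto\sum_{i\in V}(\Psi(V-i)-\Psi(V))$. Put $d_i=g_V-g_{V-i}$. Applying the generator once and twice to $\|g_V\|^2$ gives $-\Lambda'=\E\sum_{i\in V}d_i^2=\E[g_VD]$ and
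\[
\Lambda''=\E\sum_{i\in V}d_i^2+\E\sum_{i\ne j\in V}\big(g_V^2-g_{V-i}^2-g_{V-j}^2+g_{V-i-j}^2\big).
\]
By the tower law, the last bracket has the same mean as $d_id_j-\Cov(g_{V-i},g_{V-j}\mid X_{V-i-j})$. Using \eqref{eq:com} once for $\Lambda'$ and twice for $\Lambda''$ gives the stated identities.

A nonzero $g\perp\cP_r$ is not constant, so $\Lambda'<0$. Cauchy--Schwarz gives $(\Lambda')^2\le\Lambda\,\E[D^2]$, which yields the bound on $(\log\varphi)'=\Lambda''/\Lambda'-\Lambda'/\Lambda$. Finally, $g_T=0$ whenever $|T|<r$. Thus $\Lambda$ is a nonzero polynomial in $e^{-s}$ divisible by $e^{-rs}$, which gives the limit.
\end{proof}

In particular, differentiating at $s=0$ shows that $(c,\beta)$-decay implies
\begin{equation}\label{eq:hop}
\cE(g)\ge cr^\beta\|g\|^2\qquad\text{for all }g\perp\cP_r.
\end{equation}

\subsection{Two-Spin Estimates}

For the rest of this section assume \PI\ and \SM. Write $j\sim k$ for adjacency in the graph of $\mu_0$. Put $H_{jk}=\partial_j\partial_kH$ and $B_{jk}=\partial_k\theta_j$, and for $j\ne k$ define
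\[
W_{jk}=\begin{cases}0&j\sim k,\\ \frac12\tanh(2H_{jk})&j\not\sim k,\end{cases}
\qquad
w_{jk}=\begin{cases}1&j\sim k,\\ 2|H_{jk}|&j\not\sim k.\end{cases}
\]
All diagonal entries are zero. These quantities are functions of $X$. The matrices $W$ and $w$ are symmetric, and their $(j,k)$ entries depend on neither $X_j$ nor $X_k$.

If $j\not\sim k$, then $X_j$ and $X_k$ are independent under $\mu_0$ given the other spins $X_{-jk}$. Their conditional law under $\mu$ is therefore proportional to
\begin{equation}\label{eq:table}
f_j(x_j)\,f_k(x_k)\,e^{H_{jk}x_jx_k},
\end{equation}
where $f_j,f_k\ge0$ depend on $X_{-jk}$. Call this table \emph{full} if its four entries are positive.

\begin{lemma}\label{lem:two}
The following hold pointwise on the support of $\mu$.
\begin{enumerate}
\item[(a)] $\op W\le M$ and $\sum_kw_{jk}^2\le M^2$ for every $j$.
\item[(b)] If $v_k>0$, then $|B_{jk}|\le w_{jk}$ and $|B_{jk}-W_{jk}v_j|\le w_{jk}|B_{jk}|$.
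\item[(c)] Let $j\ne k$ be non-adjacent. If the table \eqref{eq:table} is not full, then $v_kB_{jk}^2=0$. If it is full, then
$v_kB_{jk}^2\le e^{8\lambda}H_{jk}^2\,\underline v_j\,\underline v_k$, where $\underline v_j=\min_{x_k}v_j$ and $\underline v_k=\min_{x_j}v_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rows of $\nabla^2H$ have Euclidean norm at most $\lambda$, so $\sum_kw_{jk}^2\le\Delta+4\lambda^2\le M^2$. Since $|u-\frac12\tanh2u|\le u^2$, the symmetric matrix $\nabla^2H-W$ has absolute row sums at most $\lambda\sqrt\Delta+\lambda^2$. Hence $\op W\le\lambda+\lambda\sqrt\Delta+\lambda^2\le M$.

(b) This is immediate if $j=k$ or $j\sim k$. Otherwise $v_k>0$ forces both values of $f_k$ to be positive. If a value of $f_j$ vanishes, then $B_{jk}=v_j=0$. If not, the table is full, and the values of $\theta_j$ at $x_k=\pm1$ are $\theta^\pm=\tanh(u\pm H_{jk})$ for some real $u$. So $|B_{jk}|\le|H_{jk}|$, and the subtraction formula for $\tanh$ gives $B_{jk}=W_{jk}(1-\theta^+\theta^-)$. As $\theta_j$ is one of $\theta^\pm$, we have $|1-\theta^+\theta^--v_j|\le|\theta^+-\theta^-|=2|B_{jk}|$. The claim follows because $2|W_{jk}|\le w_{jk}$.

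(c) The first assertion was shown in (b). For the second, note that $\log(1-\tanh^2u)$ is $2$-Lipschitz and $|H_{jk}|\le\lambda$. The mean value theorem gives $|B_{jk}|\le e^{4\lambda}|H_{jk}|\underline v_j$, and likewise $v_k\le e^{4\lambda}\underline v_k$. Multiply these two bounds by $|B_{jk}|\le|H_{jk}|$.
\end{proof}

Every error term below will be controlled by
\[
\cD=\E\sum_{j,k\in F}a_j^2\,v_kB_{jk}^2 .
\]

\begin{lemma}\label{lem:diag}
For every $g$ and every $s>0$, we have $\cD\le4e^{8\lambda}M^2\alpha^{-1}\,\tau G$.
\end{lemma}

\begin{proof}
Fix a set $T$ and distinct $j,k\notin T$, and condition on $X_T$. Put $\phi=g_{T+j+k}$, $\gamma_j=a_j^{T+k}$ and $\gamma_k=a_k^{T+j}$. Thus $\gamma_j$ is a function of $X_k$, and it equals $\partial_j\phi$ wherever both values of $X_j$ are possible. The same holds with $j$ and $k$ exchanged. We claim that
\begin{equation}\label{eq:pair}
(a_j^T)^2\,\E[v_kB_{jk}^2\mid X_T]\le\frac{2e^{8\lambda}}\alpha\,\E\big[w_{jk}^2(v_j\gamma_j^2+v_k\gamma_k^2)\mid X_T\big].
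\end{equation}

Suppose first that $j\sim k$. Then
\[
\E[v_kB_{jk}^2\mid X_T]=\E[\Var(\theta_j\mid X_{-k})\mid X_T]\le\Var(\theta_j\mid X_T)\le C^T_{jj}.
\]
So the left side of \eqref{eq:pair} is at most $\Var(g_{T+j}\mid X_T)\le\Var(\phi\mid X_T)$. Now apply \eqref{eq:pi} to $\phi$.

Suppose next that $j\not\sim k$. By Lemma \ref{lem:two}(c), we may assume that a full table has positive probability given $X_T$. Then all four values of $(X_j,X_k)$ are possible given $X_T$. The number $2a_j^T$ is the difference between an average of $\phi$ over $\{x_j=1\}$ and an average of $\phi$ over $\{x_j=-1\}$. Any two points of the square are joined by at most one edge in each direction, so
\[
|a_j^T|\le\max_{x_k}|\gamma_j|+\max_{x_j}|\gamma_k|.
\]
Now condition on a value of $X_{-jk}$ whose table is full. Each value of $X_k$ has conditional probability at least $\underline v_k/4$. Hence
\[
\underline v_j\,\underline v_k\max_{x_k}\gamma_j^2\le4\,\E[v_j\gamma_j^2\mid X_{-jk}],
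\]
and the same holds with $j$ and $k$ exchanged. Together with Lemma \ref{lem:two}(c), these bounds give
\[
(a_j^T)^2v_kB_{jk}^2\le8e^{8\lambda}H_{jk}^2\,\E[v_j\gamma_j^2+v_k\gamma_k^2\mid X_{-jk}].
\]
The left side vanishes when the table is not full. Averaging over $X_{-jk}$ proves \eqref{eq:pair}.

We sum \eqref{eq:pair} over pairs with $T=V$, use the symmetry of $w$, and apply \eqref{eq:com} to the index $k$:
\[
\cD\le\frac{4e^{8\lambda}}\alpha\,\E\sum_{j\ne k\in F}w_{jk}^2v_j(a_j^{V+k})^2
=\frac{4e^{8\lambda}\tau}\alpha\,\E\sum_{j\in F}v_ja_j^2\sum_{k\in V}w_{jk}^2 .
\]
The inner sum is at most $M^2$, and $\E[v_j\mid X_V]\le C_{jj}$.
\end{proof}

\subsection{Decay at Short Times}

We can now prove the main estimate.

\begin{proposition}\label{prop:key}
For every $g$ and every $s>0$, we have $K\le\kappa\sqrt\tau\,G$.
\end{proposition}

\begin{proof}
For distinct $j,k\in F$ we have $C_{jk}=\Cov(X_k,\theta_j\mid X_V)$, while $\Cov(X_j,\theta_j\mid X_V)=\Var(\theta_j\mid X_V)\ge0$. Therefore
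\[
K\le\E\Cov\Big(\sum_{k\in F}a_kX_k,\ \sum_{j\in F}a_j\theta_j\,\Big|\,X_V\Big).
\]
Apply Cauchy--Schwarz, then \eqref{eq:si} to the first sum and \eqref{eq:pi} to the second. This gives
\begin{equation}\label{eq:KQ}
K\le\frac1\alpha\sqrt{G\cQ},\qquad\text{where}\quad\cQ=\E\sum_{k\in F}v_k\Big(\sum_{j\in F}a_jB_{jk}\Big)^2.
\end{equation}
By $b_j=a_jC_{jj}$ and \eqref{eq:totalcov},
\[
a_jB_{jk}=a_j(B_{jk}-W_{jk}v_j)+W_{jk}a_j(v_j-C_{jj})+W_{jk}C_{jk}a_k+W_{jk}\,\E[b_j^{V+k}\mid X_V].
\]
Define $\cQ_1,\dots,\cQ_4$ by substituting these four terms for $a_jB_{jk}$ in $\cQ$. The triangle inequality gives $\sqrt\cQ\le\sum_i\sqrt{\cQ_i}$. We will twice use the following consequence of \eqref{eq:pi}:
\begin{equation}\label{eq:vartheta}
\E\sum_{j\in F}a_j^2\Var(\theta_j\mid X_V)\le\cD/\alpha.
\end{equation}

\emph{First term.} Lemma \ref{lem:two}(a),(b) and Cauchy--Schwarz in $j$ give $\cQ_1\le M^2\cD$.

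\emph{Second term.} We have $v_j-C_{jj}=\E[\theta_j\mid X_V]^2-\theta_j^2$, so $|v_j-C_{jj}|\le2|\theta_j-\E[\theta_j\mid X_V]|$. Using $v_k\le1$, $\op W\le M$ and \eqref{eq:vartheta},
\[
\cQ_2\le M^2\,\E\sum_{j\in F}a_j^2(v_j-C_{jj})^2\le4M^2\cD/\alpha.
\]

\emph{Third term.} Fix $k\in F$ and let $y=(C_{jk})_{j\in F-k}$. By \eqref{eq:si},
\[
|y|^2=\Cov\Big(\sum_{j\in F-k}y_jX_j,\ \theta_k\,\Big|\,X_V\Big)\le|y|\sqrt{\Var(\theta_k\mid X_V)/\alpha}.
\]
Since $W_{kk}=0$, it follows that $(\sum_{j\in F}W_{jk}C_{jk})^2\le M^2\Var(\theta_k\mid X_V)/\alpha$. By \eqref{eq:vartheta}, $\cQ_3\le M^2\cD/\alpha^2$.

\emph{Fourth term.} For $k\in F$ put $Z_k=\sum_{j\in F-k}W_{jk}b_j^{V+k}$. The entries $W_{jk}$ do not depend on $X_k$. So wherever $v_k>0$, the sum $\sum_{j\in F}W_{jk}\E[b_j^{V+k}\mid X_V]$ is a convex combination of the two values that $Z_k$ takes as $x_k$ varies and $X_{-k}$ stays fixed. Moreover $v_k\max_{x_k}Z_k^2\le4\,\E[Z_k^2\mid X_{-k}]$. Applying \eqref{eq:com}, we obtain
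\[
\cQ_4\le4\,\E\sum_{k\in F}Z_k^2=4\tau\,\E\sum_{k\in V}\Big(\sum_{j\in F}W_{jk}b_j\Big)^2\le4\tau M^2\,\E|b|^2\le4M^2\tau G.
\]

Combining the four bounds with Lemma \ref{lem:diag}, and using $\alpha\le1\le M$,
\[
\sqrt\cQ\le\frac{4M}\alpha\sqrt\cD+2M\sqrt{\tau G}\le10e^{4\lambda}M^2\alpha^{-3/2}\sqrt{\tau G}.
\]
Substituting in \eqref{eq:KQ} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $0\ne g\perp\cP_r$. For $\tau\le\kappa^{-2}$ we use Proposition \ref{prop:key}. For larger $\tau$ we use $K\le(1/\alpha-1)G$, which follows from \eqref{eq:si}. Since $ds=d\tau/(1+\tau)$, Proposition \ref{prop:deriv} gives, for every $s>0$,
\[
\log\frac r{\varphi(s)}\le\int_0^{\kappa^{-2}}\frac{\kappa\,d\tau}{\sqrt\tau}+\Big(\frac1\alpha-1\Big)\int_{\kappa^{-2}}^\infty\frac{d\tau}{\tau(1+\tau)}
=2+\Big(\frac1\alpha-1\Big)\log(1+\kappa^2).
\]
Thus $\varphi\ge cr$ on $(0,\infty)$, and integrating gives $\Lambda(s)\le e^{-crs}\|g\|^2$.
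\end{proof}

\section{Optimality of the Exponent under Pinned Poincar\'e}\label{sec:lower}

\begin{theorem}[Slow decay]\label{thm:lower}
For every $\alpha\in(0,1)$ there is an integer $R=R(\alpha)$ with the following property. For all integers $r\ge1$ and all $\lambda\in[1,r]$, there is a fully supported distribution $\mu$ on $\{\pm1\}^{Rr}$ such that:
\begin{enumerate}
\item[(i)] $\mu$ satisfies $(\mathrm S_{\lambda,0})$, and every tilt of $\mu$ by an external field satisfies \PI;
\item[(ii)] some nonzero $g\perp\cP_r$ has $\cE(g)\le6R\,r\lambda^{\alpha-1}\|g\|^2$.
\end{enumerate}
\end{theorem}

For $\lambda=r$, the bound in (ii) is $6Rr^\alpha\|g\|^2$. Both statements of Theorem \ref{thm:intro-lower} therefore follow from \eqref{eq:hop}. In this section $|x|$ denotes the number of coordinates of $x$ equal to $+1$. We first establish the Poincar\'e inequality.

\begin{lemma}\label{lem:gap}
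Suppose that $0<\omega_0\le\omega_1\le\cdots$ and $\omega_j/\omega_{j-1}\le1+(1-\alpha)/j$ for all $j\ge1$. Then for all $z_1,\dots,z_n>0$, the distribution
\[
\nu(x)\propto\prod_{i:x_i=1}z_i\ \prod_{0\le l<|x|}\omega_l
\]
satisfies \PI.
\end{lemma}

\begin{proof}
Pinning shifts the sequence $\omega$, and this preserves the hypotheses. So it suffices to show that $\gamma\ge\alpha$ whenever $\cL f=\gamma f$ and $f$ is not constant. Orient each edge $x\to y$ of the cube so that $|y|=|x|+1$. Multiply $f$ by a nonzero constant so that $|f(y)-f(x)|\le1/\omega_{|x|}$ on all edges, and $f(y)-f(x)=1/\omega_{|x|}$ on at least one. Fix such an edge. Let $k$ be its direction, and let $j=|x|$.

Clearly $P_kf(y)=P_kf(x)$. For $i\ne k$, let $x^\pm$ and $y^\pm$ be obtained by setting coordinate $i$ to $\pm1$, and put $l=|x^-|$. The conditional probability of $+1$ at $i$ is $q_l=z_i\omega_l/(1+z_i\omega_l)$ at $x$, and it is $q_{l+1}\ge q_l$ at $y$. Hence
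\begin{align*}
P_if(y)-P_if(x)&=q_l[f(y^+)-f(x^+)]+(1-q_l)[f(y^-)-f(x^-)]+(q_{l+1}-q_l)[f(y^+)-f(y^-)]\\
&\le\frac{q_{l+1}}{\omega_{l+1}}+\frac{1-q_l}{\omega_l}\le\frac1{\omega_l},
\end{align*}
because $q_l/\omega_l=z_i/(1+z_i\omega_l)$ is nonincreasing in $l$. We have $l=j-1$ for the $j$ indices with $x_i=1$, and $l=j$ for the other indices $i\neq k$. Summing over $i$ gives
\[
\frac\gamma{\omega_j}=\cL f(y)-\cL f(x)\ge\frac1{\omega_j}-j\Big(\frac1{\omega_{j-1}}-\frac1{\omega_j}\Big)\ge\frac\alpha{\omega_j},
\]
where the term multiplied by $j$ is absent if $j=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $L=\lceil3/\alpha\rceil$, and choose an integer $R$ with $R^3\ge4e^22^LL^3$. In particular $R\ge2L$. Put
\[
n=Rr,\qquad m=\lceil n/\lambda\rceil,\qquad\omega_l=\Big(\frac{l+m}n\Big)^{1-\alpha},\qquad\mu(x)\propto\prod_{0\le l<|x|}\omega_l.
\]
Since $m\ge1$, we have $\omega_j/\omega_{j-1}\le(1+1/j)^{1-\alpha}\le1+(1-\alpha)/j$, so Lemma \ref{lem:gap} applies. Each off-diagonal entry of $\nabla^2\log\mu$ has the form $\frac14\log(\omega_{l+1}/\omega_l)$, which lies in $[0,1/m]$. The operator norm is therefore at most $n/m\le\lambda$. This proves (i).

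Let $\pi_k=\Pr(|X|=k)$, and define
\[
g(x)=\begin{cases}(-1)^j\binom rj\,\pi_0/\pi_{jL}&\text{if }|x|=jL\text{ for some }j\in\{0,\dots,r\},\\0&\text{otherwise.}\end{cases}
\]
The measure $\mu$ is uniform on each level. So for $p\in\cP_r$, the average $\bar p(k)=\E[p(X)\mid|X|=k]$ is a polynomial in $k$ of degree less than $r$. Indeed, the indicator that $d$ given spins are $+1$ has average $\binom kd/\binom nd$. The $r$-th finite difference of $\bar p$ vanishes, and hence
\[
\langle g,p\rangle=\pi_0\sum_{j=0}^r(-1)^j\binom rj\bar p(jL)=0.
\]
Thus $g\perp\cP_r$.

Write $g=g_0+g_1$, where $g_0$ is the indicator of $\{|x|=0\}$. For $1\le k\le n/2$,
\[
\frac{\pi_k}{\pi_0}\ge\binom nk\Big(\frac{k!}{n^k}\Big)^{1-\alpha}\ge\frac{(n/2)^k}{n^{(1-\alpha)k}(k!)^\alpha}\ge2^{-k}\Big(\frac nk\Big)^{\alpha k}.
\]
Using $\alpha L\ge3$ and $\binom rj\le(er/j)^j$, we get
\[
\frac{\|g_1\|^2}{\pi_0}=\sum_{j=1}^r\binom rj^2\frac{\pi_0}{\pi_{jL}}
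\le\sum_{j=1}^r\Big[\Big(\frac{er}j\Big)^22^L\Big(\frac{jL}{Rr}\Big)^3\Big]^j
\le\sum_{j=1}^r\Big(\frac j{4r}\Big)^j\le\frac1r\sum_{j\ge1}j4^{-j}\le\frac1r.
\]
Thus $\pi_0\le\|g\|^2\le2\pi_0$ and $\cE(g_1)\le n\|g_1\|^2\le R\pi_0$. Since $m\le2n/\lambda$, we also have
\begin{equation}\label{eq:g0}
\cE(g_0)=\frac{n\,\omega_0}{1+\omega_0}\,\pi_0\le2Rr\lambda^{\alpha-1}\pi_0.
\end{equation}
As $r\lambda^{\alpha-1}\ge1$, the inequality $\cE(g)\le2\cE(g_0)+2\cE(g_1)$ gives (ii).
\end{proof}

The same obstruction occurs for Boolean functions. For $f$ with values in $\{\pm1\}$, the noise sensitivity is $\NS_{\delta,\mu}(f)=\frac12(1-\Stab_{1-\delta,\mu}(f))=\frac12\E\Var(f\mid X_V)$. Under \PI, averaging \eqref{eq:pi} gives
\begin{equation}\label{eq:ns}
\NS_{\delta,\mu}(f)\le\frac\delta{2\alpha}\,\cE(f).
\end{equation}
By \cite[Theorem 1.3]{CGMV}, small noise sensitivity at $\delta$ then yields approximations of degree $O(\delta^{-1/\alpha})$ for constant error. The next corollary shows that this exponent is also optimal.

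\begin{corollary}\label{cor:boolean}
For every $\alpha\in(0,1)$ and $r\ge1$, there are a distribution $\nu$ satisfying \PI\ and a Boolean function $f$ such that $\NS_{\delta,\nu}(f)\le4R\alpha^{-1}r^\alpha\delta$ for all $\delta$, while $\E_\nu(f-p)^2\ge e^{-2}$ for all $p\in\cP_r$.
\end{corollary}

\begin{proof}
Take $\mu$ and $g$ as above with $\lambda=r$. Let $N=\lfloor1/\pi_0\rfloor$, so that $\frac12\le N\pi_0\le1$, and let $\nu=\mu^{\otimes N}$. The Poincar\'e inequality tensorizes, so $\nu$ satisfies \PI. Consider the tribes function $f=1-2\prod_{i\le N}(1-g_0(x^{(i)}))$. By \eqref{eq:g0}, $\cE(f)\le4N\cE(g_0)\le8Rr^\alpha$, and \eqref{eq:ns} gives the first claim.

The function $\bar g=\sum_ig(x^{(i)})$ is orthogonal to $\cP_r$. Since $\E g=0$, we have $\|\bar g\|^2\le2N\pi_0$ and $\langle f,\bar g\rangle=2N\pi_0(1-\pi_0)^{N-1}\ge2N\pi_0/e$. Hence $\|f-p\|^2\ge\langle f,\bar g\rangle^2/\|\bar g\|^2\ge e^{-2}$.
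\end{proof}

\section{Applications to Hypothesis Classes and Eigenvalues}\label{sec:apps}

We use three known results. Here $U$ is the uniform distribution.
\begin{itemize}
\item If $\mu$ has $(c,1)$-decay and $f$ is Boolean, then for every $\delta$ some $p\in\cP_r$ satisfies $\E|f-p|\le2\NS_{\delta,\mu}(f)+(1-\delta)^{cr/2}$ \cite[proof of Theorem 6.2]{CGMV}.
\item Let $\mu$ be an Ising model with $\op A\le\lambda$, and let $\mathcal F$ be a class closed under restrictions and negations of variables. There is $C_\lambda\geq1$, depending only on $\lambda$, such that $\sup_{\mathcal F}\NS_{\delta,\mu}\le\sup_{\mathcal F}\NS_{C_\lambda\delta,U}$ for $\delta\le1/C_\lambda$ \cite[Corollary 7.4]{CGMV}.
\item If every function in a class is within $\varepsilon/2$ of $\cP_r$ in $L^1(\mu)$, then the class is agnostically learnable under $\mu$ to excess error $\varepsilon$ in time $\mathrm{poly}(n^r,1/\varepsilon)$ \cite{KKMS}.
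\end{itemize}

\begin{theorem}
Let $\mu$ satisfy \PI\ and \SM, and let $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(a)] Monotone functions are agnostically learnable under $\mu$ in time $n^{O(r)}$, with $r=O_{\alpha,\lambda,\Delta}(\sqrt n\,\varepsilon^{-1}\log(1/\varepsilon))$.
\item[(b)] If $\mu$ is an Ising model with $\op A\le\lambda$, then intersections of $m$ halfspaces are agnostically learnable under $\mu$ in time $n^{O(r)}$, with $r=O_{\alpha,\lambda}(\log(m+1)\,\varepsilon^{-2}\log(1/\varepsilon))$. Under the hypothesis of Theorem \ref{thm:ising}, the implied constant is $O(\alpha^{-1}\log(e/\alpha))$.
\item[(c)] If $\mu$ has full support, then for every $j$ the $j$-th smallest eigenvalue of $\cL$ is at least $c$ times the corresponding eigenvalue for $U$. Here $c$ is the constant of Theorem \ref{thm:main}, or that of Theorem \ref{thm:ising} when it applies.
\end{enumerate}
\end{theorem}

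\begin{proof}
(a) We adapt the usual influence bound for monotone functions \cite{BT}. Let $Z=\sum_k(X_k-\theta_k)$, so that $\E[fZ]=\E\sum_kv_k\partial_kf$ for every $f$. Taking $f=Z$ and using Lemma \ref{lem:two}(a),(b),
\[
\E Z^2=\E\sum_kv_k\Big(1-\sum_jB_{jk}\Big)\le n+\E|v^\top Wv|+\E\sum_{j,k}w_{jk}^2\le(1+M+M^2)n.
\]
If $f$ is monotone and Boolean, then $\partial_kf\in\{0,1\}$, so $\cE(f)=\E[fZ]\le2M\sqrt n$. By \eqref{eq:ns}, $\NS_{\delta,\mu}(f)\le M\delta\sqrt n/\alpha$. Now apply the first and third results above with $\delta=\alpha\varepsilon/(8M\sqrt n)$.

(b) This class has $\NS_{\delta,U}=O(\sqrt{\delta\log(m+1)})$ \cite{Per,Kane}. Apply the three results above with $\delta$ a small multiple of $\varepsilon^2/\log(m+1)$, together with Theorem \ref{thm:main} or Theorem \ref{thm:ising}. In the latter case $\op A\le1$, because $A$ has trace zero.

(c) Suppose the $j$-th eigenvalue for $U$ is $r\ge1$. Then $j>\dim\cP_r$, and the claim follows from \eqref{eq:hop} and the Courant--Fischer theorem.
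\end{proof}

\section{Improved Decay up to the Spectral Threshold}\label{sec:ising}

It remains to prove Theorem \ref{thm:ising}. In this section put $\lambda=1-\alpha$ and $J=A-\lambda_{\min}(A)I$. Then $0\preceq J\preceq\lambda I$ and $\mu\propto\exp(\frac12x^\top Jx+h^\top x)$. We use the following result.

\begin{theorem}[\cite{EKZ}]\label{thm:ekz}
If $0\preceq J\prec I$, then the Ising model with interaction matrix $J$ and any external field satisfies $(1-\op J)\Var(f)\le\cE(f)$ for all $f$.
\end{theorem}

Let $Y_t=tJ^{1/2}X+\xi_t$ for $t\in[0,1]$, where $\xi$ is an independent Brownian motion in $\R^n$. Given $X_V$ and $Y_t=y$, the spins in $F$ form an Ising model with interaction matrix $(1-t)J_{FF}$. The signal enters through the additional field $J^{1/2}y$.

From now on, $a$, $b$, $C$, $D$, $G$ and $K$ are defined as in Section \ref{sec:defs}, but with every conditional expectation also conditioned on $Y_t$. Outer expectations include an average over $Y_t$. The vectors $a,b$ and the matrix $C$ vanish outside $F$. Theorem \ref{thm:ekz}, applied to linear functions, gives
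\begin{equation}\label{eq:covt}
C\preceq\frac{\diag(C)}{\alpha+\lambda t}.
\end{equation}
Define
\[
u_V=\E[g(X)\mid X_V,Y_t],\qquad\Phi(s,t)=\E[u_V^2].
\]
Let $\nabla$ denote the gradient in $y$, and let $p_V$ be the joint density of $(X_V,Y_t)$. Direct differentiation gives
\[
\nabla u_V=J^{1/2}b^V,\qquad\nabla^2\log p_V=J^{1/2}C^VJ^{1/2}-I/t.
\]
Put $S=-p_V^{-1}\operatorname{div}(p_V\nabla u_V)$. Integration by parts in $y$ gives $\E[fS]=\E\langle\nabla f,\nabla u_V\rangle$ for smooth bounded $f=f(V,X_V,Y_t)$ with bounded gradient. All such manipulations below are justified, because $u_V$ and its derivatives in $y$ are bounded and $p_V$ is a finite Gaussian mixture.

\begin{lemma}[Joint derivatives]\label{lem:joint}
For $s>0$ and $0<t\le1$,
\begin{align*}
-\Phi_s&=\E[u_VD]=G/\tau, & \Phi_{ss}&=\E[D^2]-K/\tau^2,\\
\Phi_t&=\E[u_VS]=\E[b^\top Jb], & \Phi_{tt}+\Phi_t/t&=\E[S^2]-\E[b^\top JCJb],
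\end{align*}
and
\[
-\Phi_{st}=\E[DS]-\tau^{-1}\E[a^\top CJb].
\]
\end{lemma}

\begin{proof}
The first line is Proposition \ref{prop:deriv} for the law of $X$ given $Y_t$, averaged over $Y_t$.

For the second line, fix $V$ and work in the filtration generated by $X_V$ and $Y$. There $dY_t=J^{1/2}\E[X\mid X_V,Y_t]\,dt+d\tilde\xi_t$ for a Brownian motion $\tilde\xi$, and the drift has Jacobian $J^{1/2}CJ^{1/2}$ in $y$. The process $u_V$ is a martingale, so as a function of $(t,y)$ it solves the backward equation. Differentiating that equation in $y$ and applying It\^o's formula gives
\[
du_V=\langle\nabla u_V,d\tilde\xi\rangle,\qquad d\nabla u_V=-J^{1/2}CJ^{1/2}\nabla u_V\,dt+\nabla^2u_V\,d\tilde\xi.
\]
Hence $\Phi_t=\E|\nabla u_V|^2$ and $\Phi_{tt}=\E\|\nabla^2u_V\|_{\mathrm{HS}}^2-2\,\E[b^\top JCJb]$. The integrated Bochner formula for the density $p_V$ reads
\[
\E[S^2]=\E\|\nabla^2u_V\|_{\mathrm{HS}}^2-\E\langle\nabla u_V,(\nabla^2\log p_V)\nabla u_V\rangle
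=\E\|\nabla^2u_V\|_{\mathrm{HS}}^2+\Phi_t/t-\E[b^\top JCJb].
\]
Subtracting proves the second line.

For the mixed derivative, apply the masking generator to $\E|\nabla u_V|^2$:
\[
-\Phi_{st}=\E\sum_{i\in V}\langle\nabla u_V-\nabla u_{V-i},\nabla u_V\rangle+\E\sum_{i\in V}\langle\nabla u_V-\nabla u_{V-i},\nabla u_{V-i}\rangle.
\]
The first term is $\E\langle\nabla D,\nabla u_V\rangle=\E[DS]$. By \eqref{eq:com}, the second is $\tau^{-1}\E\sum_{i\in F}\langle b^{V+i}-b,Jb\rangle$. By \eqref{eq:totalcov}, this equals $-\tau^{-1}\E[a^\top CJb]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ising}]
Fix $0\ne g\perp\cP_r$. Let $\ell=\log(1/\alpha)$, and choose $s_0$ so that $\tau_0:=e^{s_0}-1=\ell/\lambda$. Define
\[
t(s)=\min\{1,e^{s_0-s}\},\qquad\Theta(s)=\Phi(s,t(s)),\qquad\psi=-\Theta'/\Theta.
\]
The function $\Theta$ is positive and continuous, and it is smooth away from $s_0$. We have $\Theta(0)=\|g\|^2$, and Jensen's inequality gives $\Stab_{e^{-s},\mu}(g)\le\Theta(s)$. It therefore suffices to prove that $\psi(s)\ge\alpha r/(e(1+\ell))$ for $s\ne s_0$.

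\emph{The limit $s\to\infty$.} In the variable $\rho=e^{-s}$, Lemma \ref{lem:joint} gives
\[
\Phi_t\le\E|b|^2\le G=(1-\rho)\,\partial_\rho\Phi\le\partial_\rho\Phi.
\]
So when $\rho+t<1$, the function $\Phi$ is nondecreasing along the segment from $(\rho,t)$ to $(\rho+t,0)$. For large $s$, it follows that $\Theta(s)\le\Stab_{e^{-s}+t(s),\mu}(g)=O(e^{-rs})$. Hence $\limsup_{s\to\infty}\psi(s)\ge r$.

\emph{Times $s>s_0$.} Here $t'=-t$. Restrict all vectors and matrices to $F$, and put $\Sigma=\diag(C)$ and $N=\tau^{-1}\Sigma^{-1}+tJ_{FF}$, so that $Nb=a/\tau+tJ_{FF}b$. Lemma \ref{lem:joint} and the inequality $K\le\E[a^\top Ca]$ give
\begin{align*}
-\Theta'&=-\Phi_s+t\Phi_t=\E[u_V(D+tS)]=\E[b^\top Nb],\\
\Theta''&=\Phi_{ss}-2t\Phi_{st}+t^2\Phi_{tt}+t\Phi_t\ge\E[(D+tS)^2]-\E[b^\top NCNb].
\end{align*}
By Cauchy--Schwarz, $(\Theta')^2\le\Theta\,\E[(D+tS)^2]$. Thus $\psi'=\psi^2-\Theta''/\Theta\le\E[b^\top NCNb]/\Theta$.

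Since $\Sigma\preceq I$ and $\tau\ge\tau_0/t$, we have
\[
\op{N^{1/2}\Sigma N^{1/2}}=\op{\Sigma^{1/2}N\Sigma^{1/2}}\le\tau^{-1}+\lambda t\le(1+1/\ell)\lambda t.
\]
Together with \eqref{eq:covt}, this gives
\[
\psi'\le\Big(1+\frac1\ell\Big)\frac{\lambda t}{\alpha+\lambda t}\,\psi.
\]
The coefficient on the right has integral $(1+1/\ell)\int_0^1\frac{\lambda\,dt}{\alpha+\lambda t}=\ell+1$ over $s\in(s_0,\infty)$. Therefore $\psi(s)\ge re^{-\ell-1}=\alpha r/e$ for all $s>s_0$.

\emph{Times $s<s_0$.} At $s_0$ we have $\Phi_t\le\lambda G=\lambda\tau_0(-\Phi_s)=\ell\,(-\Phi_s)$. So $\psi(s_0+)\le(1+\ell)\,\psi(s_0-)$. On $(0,s_0)$ we have $t=1$, and the conditional law of $X$ is a product measure. Hence $K=0$, and Cauchy--Schwarz gives $\psi'\le0$. It follows that
\[
\psi(s)\ge\psi(s_0-)\ge\frac{\alpha r}{e(1+\ell)}\qquad\text{for }0<s<s_0.\qedhere
\]
\end{proof}

To see that the constant cannot exceed $\alpha$, take the Curie--Weiss model $J=(1-\alpha)\mathbf 1\mathbf 1^\top/n$ with no field, and let $g=\sum_ix_i$. Then $g\perp\cP_1$ and $\cE(g)\le n$, while it is classical that $\|g\|^2/n\to1/\alpha$. By \eqref{eq:hop}, any constant valid in all dimensions satisfies $c\le\alpha$.

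\end{document}
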